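\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\kl}{\mathit{Kl}}
\newcommand{\nkl}{\mathcal{N}(\mathit{Kl})}
\newcommand{\ntwo}{\mathcal{N}^2}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Hp}{\mathsf{H}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Adm}{\mathcal{S}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Lim}{\mathrm{Lim}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\rul}[3]{\dfrac{#1}{#2}\,{\scriptstyle #3}}

\title{Labeled Deduction and PSPACE Decidability for the Temporal Logic\\ of Each Monadic Second-Order Class of Linear Orders}
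\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix finitely many first-order definable temporal connectives and a monadic second-order sentence $\rho$ about linear orders, read in the standard semantics over orders of any cardinality. We prove that the temporal logic of the models of $\rho$ is in PSPACE (in coNP for Prior's $\G$ and $\Hp$ alone), and that their universal monadic theory is decidable. We also give a fixed labeled natural deduction system that becomes sound and complete for this temporal logic when one relational axiom, equivalent to $\rho$, is added. The algorithms and the axiom depend on a finite table, which exists for every $\rho$ but cannot be computed from $\rho$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Labeled deduction presents a family of logics by a single base system, to which one adds axioms that describe the intended frames. Vigan\`o and Volpe~\cite{VV08} do this for linear time. Their system $\nkl$ for the basic linear tense logic $\kl$ handles labeled formulas $x:A$ and first-order relational formulas. Each of the properties of having endpoints, being unbounded, being dense and being discrete is then captured by relational axioms alone.

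The method stops at second-order properties, such as continuity or the finiteness of intervals. In Section~6 of~\cite{VV08} it is noted that these call for a higher-order relational language, and no such system is given. It is therefore natural to ask which second-order properties of time have a complete system at all, and which have a decidable logic.

There is reason to expect few of them to do so. Continuity, finiteness of intervals, well-foundedness and scatteredness are all expressed by quantifying over sets of instants, that is, in monadic second-order (MSO) logic. But true arithmetic reduces to the MSO theory of linear orders~\cite{She75,GS82,She90}, so a relational sub-system for this language is necessarily incomplete. Rabin's theorem~\cite{Rab69} gives decidability when time is countable, but it does not apply to dense continuous time. Beyond countable and elementary classes, decidability has been proved for particular classes, notably the real line and the complete orders~\cite{BG85}, and likewise for the PSPACE bounds of~\cite{Rey10,DR10,Rab12}.

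In this paper, we show that every MSO property of linear time is well behaved. Let $\rho$ be an MSO sentence in the language of order, and let $\Mod(\rho)$ be the class of all linear orders satisfying it. Then the following hold.
\begin{itemize}
\item The universal monadic theory of $\Mod(\rho)$, and hence its first-order theory, is decidable.
\item For finitely many first-order definable connectives, such as \emph{until}, \emph{since} and the Stavi connectives, the temporal logic of $\Mod(\rho)$ is in PSPACE. For $\G$ and $\Hp$ alone it is in coNP.
\item This temporal logic is axiomatized by a fixed second-order extension $\ntwo$ of $\nkl$ together with one relational axiom that has the same models as $\rho$.
\end{itemize}
These statements are proved in ZFC for each fixed $\rho$. They cannot be made effective in $\rho$, since it is undecidable whether $\rho$ has a model.

The idea is to keep the two kinds of information apart. An interval of a model has a second-order value, which concerns only its order and ranges over a finite set fixed by $\rho$. It also has a first-order type, which concerns the valuation and ranges over a set that grows with the input formula. We show that all the pairs that occur are generated by finite sums, transfinite limits and dense shuffles. In each of these operations the two components can be evaluated separately. So everything we need to know about uncountable orders fits in one finite table, independent of the input.

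We proceed as follows. Section~\ref{sec:logic} fixes syntax and semantics, and Section~\ref{sec:system} presents $\ntwo$ and its completeness theorem. Section~\ref{sec:decomp} contains the decomposition theorem behind the results. Section~\ref{sec:family} gives the decision procedures, and Section~\ref{sec:limits} shows that several restrictions are necessary. Section~\ref{sec:concl} compares with earlier work. The longer proofs are in the appendix.

\section{Temporal logics of second-order classes}\label{sec:logic}

\subsection{Syntax}

A \emph{temporal signature} is a finite set of connectives that includes $\G$ and $\Hp$. Each $k$-ary connective $\#$ comes with a first-order formula $\varphi_\#(x,X_1,\dots,X_k)$, built from $<$, $=$ and atoms $y\in X_i$, which gives its truth condition. For $\G$ this formula says that all $y>x$ are in $X_1$, and for $\Hp$ that all $y<x$ are. For \emph{until}, written $\U$, it says that some $y>x$ is in $X_2$ and all points strictly between $x$ and $y$ are in $X_1$. See~\cite{GHR94} for other connectives.

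\begin{definition}
Temporal formulas $A$, set terms $T$ and relational formulas (rwffs) $\sigma$ are given by
\begin{align*}
A&::=p\mid\bot\mid A\supset A\mid \#(A,\dots,A), \qquad\qquad T::=X\mid\ext{A},\\
\sigma&::=x<y\mid x=y\mid x\in T\mid\emptyset\mid\sigma\sqsupset\sigma\mid\forall x.\,\sigma\mid\forall X.\,\sigma .
\end{align*}
A labeled formula (lwff) has the form $x:A$. An rwff is \emph{elementary} if it has no set quantifier. An \emph{order sentence} is a closed rwff in which no term $\ext A$ occurs.
\end{definition}

As in~\cite{VV08}, $\emptyset$ and $\sqsupset$ are the relational falsum and implication. The other Boolean connectives and $\exists$ are abbreviations. Order sentences are just the MSO sentences of the language of order.

\subsection{Semantics}

A \emph{flow} is a nonempty strict linear order, of any cardinality. An \emph{interval} is a nonempty convex subset of a flow. A \emph{model} is a flow with a subset for each propositional variable, and truth at a point is defined by the formulas $\varphi_\#$. An interpretation sends labels to points and set variables to subsets. The term $\ext A$ denotes the truth set of $A$, and quantifiers range over all points and all subsets.

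Let $\C$ be a class of flows, $\Gamma$ a set of lwffs and $\Delta$ a set of rwffs. We write $\Gamma,\Delta\models_\C\varphi$ if $\varphi$ is true whenever $\Gamma$ and $\Delta$ are, in every model on a flow in $\C$ and under every interpretation. The \emph{temporal logic of $\C$} is the set of $A$ with $\models_\C x:A$. The \emph{universal monadic theory of $\C$} is the set of first-order sentences over $<$ and unary predicates that hold on every flow in $\C$, however the predicates are interpreted.

\subsection{Recognizable classes}

A \emph{word} over a finite alphabet is a flow whose points carry letters. We write $\sum_{i\in I}u_i$ for the ordered sum of flows or words along a flow $I$.

\begin{definition}
An isomorphism-invariant map $h$ from flows onto a finite set $M$ is \emph{compositional} if $h(\sum_{i\in I}V_i)=h(\sum_{i\in I}W_i)$ whenever $h(V_i)=h(W_i)$ for all $i$. A class $\C$ is \emph{recognizable} if $\C=h^{-1}(F)$ for such an $h$ and some $F\subseteq M$.
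\end{definition}

Given $h$, every word over $M$ has a \emph{product} in $M$: replace each letter by a flow with that value, and apply $h$ to the sum. A product can be evaluated by first evaluating the parts of any partition into intervals. In particular, $M$ is a semigroup.

\begin{proposition}\label{prop:rec}
The class $\Mod(\rho)$ is recognizable for every order sentence $\rho$. So are the class of countable flows, the class of flows isomorphic to $\mathbb R$, and Boolean combinations of recognizable classes.
\end{proposition}

\begin{proof}
There are finitely many MSO theories of a given quantifier rank, each defined by one sentence, and the map sending a flow to its theory is compositional~\cite{She75}. This handles $\Mod(\rho)$. For Boolean combinations, pair the maps. A sum is countable iff its index flow and its summands are. A sum embeds in $\mathbb R$ iff its index flow and its summands do and only countably many summands have more than one point. Hence embeddability in $\mathbb R$ is recognizable, with three values. Intersecting with the dense complete flows without endpoints gives $\mathbb R$.
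\end{proof}

\section{A labeled natural deduction system}\label{sec:system}

We recall the rules of $\nkl$ from~\cite{VV08}. The labeled rules are introduction and elimination for $\supset$, $\G$ and $\Hp$, and reductio. Thus $y:A$ follows from $x:\G A$ and $x<y$, and $x:\G A$ follows from a derivation of $y:A$ from $x<y$ with $y$ fresh. The relational rules are those of classical first-order logic, with the axioms of strict linear order. Equal labels may replace each other in any formula, and $x:\bot$ and $\emptyset$ may be inferred from each other.

The system $\ntwo$ consists of these rules, taken over the present language, and the rules in Figure~\ref{fig:rules}. The axiom $\mathit{comp}$ is comprehension and $\mathit{max}$ is an instance of Zorn's lemma. The system depends only on the temporal signature.

\begin{figure}[t]
\begin{gather*}
\rul{\sigma}{\forall X.\,\sigma}{\forall^2I}\qquad
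\rul{\forall X.\,\sigma}{\sigma[T/X]}{\forall^2E}\qquad
\rul{x:A}{x\in\ext A}{\mathit{in}}\qquad
\rul{x\in\ext A}{x:A}{\mathit{out}}\\[6pt]
\rul{\varphi_\#(x,\ext{A_1},\dots,\ext{A_k})}{x:\#(A_1,\dots,A_k)}{\#I}\qquad
\rul{x:\#(A_1,\dots,A_k)}{\varphi_\#(x,\ext{A_1},\dots,\ext{A_k})}{\#E}\\[6pt]
\rul{}{\exists X.\forall x.\,(x\in X\leftrightarrow\sigma)}{\mathit{comp}}\\[6pt]
\rul{}{\forall X.\exists Y.\,\bigl(\mathrm{hom}_\sigma(X,Y)\wedge\forall Z.\,((\mathrm{hom}_\sigma(X,Z)\wedge Y\subseteq Z)\sqsupset Z\subseteq Y)\bigr)}{\mathit{max}}
\end{gather*}
{\small In $\forall^2I$, $X$ is not free in an open assumption. The rules $\#I$ and $\#E$ are for connectives other than $\G$ and $\Hp$. In $\mathit{comp}$ and $\mathit{max}$, the displayed set variables are not free in $\sigma$. The formula $\mathrm{hom}_\sigma(X,Y)$ says that $Y\subseteq X$ and that $\sigma(x,y)$ holds for all $x<y$ in $Y$.}
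\caption{The rules that $\ntwo$ adds to $\nkl$}\label{fig:rules}
\end{figure}

\begin{theorem}[Soundness and completeness]\label{th:complete}
For every order sentence $\rho$ there is an order sentence $\tau$, true in all flows, with the following property. Let $\Gamma$ be a finite set of lwffs, $\Delta$ a finite set of elementary rwffs, and $\varphi$ an lwff or an elementary rwff. Then
\[
\Gamma,\Delta\vdash\varphi\ \text{ in $\ntwo$ with the axiom $\rho\wedge\tau$}
\qquad\text{iff}\qquad
\Gamma,\Delta\models_{\Mod(\rho)}\varphi .
\]
\end{theorem}

The proof, in Appendix~\ref{app:complete}, rests on the decomposition theorem of the next section.

\section{Decomposition}\label{sec:decomp}

Throughout this section, $h$ is a fixed compositional map onto $M$.

\subsection{Types and blocks}

Let $\mathcal P$ be a finite set of unary predicates, so that a flow with an interpretation of $\mathcal P$ is a word over $2^{\mathcal P}$. Fix $r\ge1$ and subsets $\mathcal P_1,\dots,\mathcal P_\ell$ of $\mathcal P$. The \emph{$r$-type} of a word is its first-order theory up to quantifier rank $r$. Let $\Phi_j$ be the finite set of $r$-types of words over $2^{\mathcal P_j}$, together with the type of the empty order. Put
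\[
\Phi=\Phi_1\times\dots\times\Phi_\ell,\qquad \nu=|\Phi_1|+\dots+|\Phi_\ell| .
\]
For a word $u$ over $2^{\mathcal P}$, let $\tp(u)\in\Phi$ list the $r$-types of its $\ell$ reducts. The \emph{pair} of $u$ is $(h(u),\tp(u))$, where $h$ is applied to the underlying flow.

We use two standard consequences of the Ehrenfeucht--Fra\"iss\'e game~\cite{Ros82}. First, the $r$-type of $\sum_{i\in I}u_i$ depends only on the $r$-type of the word that labels each $i\in I$ by the $r$-type of $u_i$. Second, the sums of $k$ and of $k+1$ copies of a word have the same $r$-type when $k\ge 2^r$. Hence words over $\Phi$, and over $M\times\Phi$, have products, computed coordinatewise, and $\Phi$ is a finite aperiodic monoid. We write $g^\omega$ and $g^{-\omega}$ for the products of $ggg\cdots$ and $\cdots ggg$.

\begin{definition}
For a nonempty finite set $K$, a \emph{$K$-shuffle} is a word over $K$ without endpoints in which each letter of $K$ occurs strictly between any two positions. For a letter $a$ and a finite set $K$, a \emph{forward $(a,K)$-ray} is a word, indexed by a nonzero limit ordinal, that has $a$ at $0$ and at all successor positions, and letters of $K$ at the other positions. A \emph{backward} ray is the mirror image of a forward one.

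The \emph{table} of $h$ consists of the value $\iota$ of the one-point flow, the binary product of $M$, and the following subsets of $M$, for $e\in M$ and $N\subseteq M$:
\begin{itemize}
\item $\Sh(N)$, the set of products of $N$-shuffles, when $N$ is nonempty;
\item $\Lim^+(e,N)$ and $\Lim^-(e,N)$, the sets of products of forward and of backward $(e,N)$-rays.
\end{itemize}
\end{definition}

Shuffles and rays may have any cardinality, so these sets may have several elements. The table is nevertheless finite, and it does not depend on $\Phi$. In $\Phi$, by contrast, cardinality plays no role.

\begin{lemma}\label{lem:phi}
\begin{enumerate}[(i)]
\item For nonempty $K\subseteq\Phi$, all $K$-shuffles have the same product $K^\eta$. It is idempotent, $K^\eta=(K^\eta)^\omega=(K^\eta)^{-\omega}$, and its $j$-th coordinate depends only on the projection of $K$ to $\Phi_j$.
\item Let $z$ be a word over $\Phi$ with a first position and no last one. Let $Y$ be a cofinal set of positions that contains the first. If $[y,y')$ has product $g$ for all $y<y'$ in $Y$, then $z$ has product $g^\omega$.
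\end{enumerate}
\end{lemma}

For $K\subseteq M\times\Phi$, let $K_M$ and $K_\Phi$ be its two projections.

\begin{definition}
A \emph{block} is a word over $M\times\Phi$ of one of three kinds:
\begin{enumerate}[(i)]
\item a $K$-shuffle;
\item a forward $((e,g),K)$-ray, where $gg=g$ and $g^\omega t=g$ for all $t\in K_\Phi$;
\item a backward $((e,g),K)$-ray, where $gg=g$ and $t\,g^{-\omega}=g$ for all $t\in K_\Phi$.
\end{enumerate}
Let $R_0$ be the subsemigroup of $M\times\Phi$ generated by the pairs of one-letter words. Let $R_{d+1}$ be generated by $R_d$ and the products of the blocks whose letters lie in $R_d$. Put $R=\bigcup_dR_d$.
\end{definition}

The two components of the product of a block can be found independently.

\begin{lemma}\label{lem:blocks}
Fix $K$, and in cases (ii) and (iii) fix $(e,g)$ satisfying the stated equations. The products of the corresponding blocks form exactly the sets
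\[
\text{(i) }\ \Sh(K_M)\times\{K_\Phi^\eta\},\qquad
\text{(ii) }\ \Lim^+(e,K_M)\times\{g^\omega\},\qquad
\text{(iii) }\ \Lim^-(e,K_M)\times\{g^{-\omega}\}.
\]
\end{lemma}

\subsection{The decomposition theorem}

We will show that $R$ is the set of pairs of all words. For completeness of $\ntwo$ we need more, namely that models in the sense of Henkin~\cite{Hen50} produce no further pairs. The following notion covers both cases.

\begin{definition}\label{def:general}
A \emph{general word} consists of a word $u$ over $2^{\mathcal P}$, a family $\Adm$ of \emph{admissible} sets of positions, and a map $\hat h$ from the admissible intervals to $M$. Call a relation \emph{definable} if it is defined, with parameters, from the order, membership, the predicates and $\hat h$, by quantifying over positions and admissible sets. We require that definable sets be admissible, that $\mathit{max}$ hold in $\Adm$ for every definable relation $\sigma(x,y)$, and that the following hold, where all sets mentioned are admissible.
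\begin{description}
\item[(T1)] $\hat h(\{x\})=\iota$, and $\hat h(I\cup J)=\hat h(I)\hat h(J)$ whenever the interval $J$ directly follows the interval $I$.
\item[(T2)] Let $I$ be an interval with first point $y_0$ and no last point. Let $Y\ni y_0$ be a cofinal subset of $I$ with $\hat h([y,y'))=e$ for all $y<y'$ in $Y$. Call an interval $J$ a \emph{tail} if, for some $y\in Y$, the interval $[y_0,y)$ consists of an interval $J'$ followed by $J$, where $J'$ has no last point and $Y\cap J'$ is cofinal in $J'$. If $\hat h(J)\in N$ for all tails $J$, then $\hat h(I)\in\Lim^+(e,N)$.
\item[(T3)] The mirror image of (T2), with $\Lim^-$.
\item[(T4)] Let $I$ be an interval and let $Y\subseteq I$ be densely ordered without endpoints. The \emph{cell} of $y\in Y$ is the set of $x\in I$ such that $y$ is the only point of $Y$ in the closed interval between $x$ and $y$. If the cells cover $I$ and their $\hat h$-values form an $N$-shuffle along $Y$, then $\hat h(I)\in\Sh(N)$.
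\end{description}
The \emph{pair} of a general word is $(\hat h(u),\tp(u))$.
\end{definition}

\begin{lemma}\label{lem:standard}
Every word is a general word when all sets are admissible and $\hat h=h$.
\end{lemma}

\begin{theorem}[Decomposition]\label{th:decomp}
An element of $M\times\Phi$ is the pair of a general word iff it lies in $R$ iff it is the pair of a word.
\end{theorem}

\subsection{The depth of decompositions}

The set $R$ can be exponentially large in $\ell$. However, blocks need to be nested only to a depth linear in $\nu$.

\begin{lemma}\label{lem:depth}
$R=R_d$ for $d=(3|M|+1)\,\nu$.
\end{lemma}

The results of this section are proved in Appendices~\ref{app:blocks}--\ref{app:depth}.

\section{A family of decidable logics}\label{sec:family}

\begin{theorem}\label{th:main}
Let $\C$ be a fixed recognizable class of flows, for instance $\Mod(\rho)$ for an order sentence $\rho$.
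\begin{enumerate}[(i)]
\item The universal monadic theory of $\C$ is decidable.
\item Fix $r$. Satisfiability over $\C$ is in PSPACE for conjunctions of first-order sentences, each of which has quantifier rank at most $r$ and at most $r$ unary predicates.
\item For every temporal signature, the temporal logic of $\C$ is in PSPACE.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\C=h^{-1}(F)$. The table of $h$ and the set $F$ are built into the algorithms. Given sentences $\psi_1,\dots,\psi_\ell$ of rank at most $r$, let $\mathcal P_j$ be the set of predicates of $\psi_j$, and $\mathcal P$ their union. By Theorem~\ref{th:decomp}, the conjunction is satisfiable over $\C$ iff $R$ contains a pair $(m,t)$ such that $m\in F$ and, for each $j$, the $j$-th coordinate of $t$ contains $\psi_j$.

(i) Take $\ell=1$. The $r$-types of one-letter words, and the operations $st$, $g^{\pm\omega}$ and $K^\eta$ on $r$-types, are computable uniformly in $r$ and $\mathcal P$~\cite{LL66,BG85}. By Lemma~\ref{lem:blocks} we can therefore compute $R_0,R_1,\dots$ until the sequence becomes stationary.

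(ii) Up to renaming predicates, there are now finitely many possible $\Phi_j$. So $\nu=O(\ell)$ and a pair takes $O(\ell)$ bits. By Lemmas~\ref{lem:phi}(i) and~\ref{lem:blocks}, the products of blocks do not change if $K$ is replaced by a subset with the same projections to $M$ and to each $\Phi_j$. Hence sets $K$ of size at most $|M|+\nu$ suffice.

The following nondeterministic procedure $\mathit{Gen}(d)$ has exactly the elements of $R_d$ as its possible outputs. It produces one or more factors, storing only their running product, and at some point outputs that product. A factor may be the pair of a guessed letter. If $d>0$, it may also be an output of $\mathit{Gen}(d-1)$ or the product of a block. For a block, the procedure obtains $K$, and $(e,g)$ if needed, by at most $|M|+\nu+1$ calls to $\mathit{Gen}(d-1)$. It checks the equations required of a ray, and chooses an element of the set given by Lemma~\ref{lem:blocks}.

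Each level of the recursion stores $O(\ell)$ pairs, and by Lemma~\ref{lem:depth} we need $O(\ell)$ levels. So the problem is in nondeterministic polynomial space, which is PSPACE by Savitch's theorem.

(iii) Given $A$, take a predicate $P_B$ for each subformula $B$. Then $A$ is satisfiable over $\C$ iff the conjunction of the following sentences is: $\exists x.\,P_A(x)$; the sentences $\forall x.\,(P_B(x)\leftrightarrow\varphi_\#(x,P_{B_1},\dots,P_{B_k}))$ for subformulas $B=\#(B_1,\dots,B_k)$; and the analogous sentences for $\bot$ and $\supset$. Their rank and number of predicates are bounded in terms of the signature. Apply (ii) to the negation of the input formula.
\end{proof}

The proof of (iii) also covers connectives whose graph, as an operation on sets, is defined by an existential MSO formula. One adds fresh predicates for the set quantifiers at each occurrence of such a connective.

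\paragraph{Logics with until.}
When $\U$ is present, the complexity is determined by the sizes of the flows.

\begin{theorem}\label{th:until}
Let $\C$ be nonempty and recognizable, and let the signature contain $\U$. If there is a finite bound on the size of the flows in $\C$, the temporal logic of $\C$ is coNP-complete. Otherwise it is PSPACE-complete.
\end{theorem}

\paragraph{Extensions of $\kl$.}
In the language of~\cite{VV08}, no MSO axiom raises the complexity above that of propositional logic.

\begin{theorem}\label{th:prior}
If $\C$ is nonempty and recognizable, its temporal logic in the signature $\{\G,\Hp\}$ is coNP-complete.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:complexity}.

\section{Limits of the results}\label{sec:limits}

\paragraph{Dependence on $\rho$.}
The formula $\bot$ belongs to the logic of $\Mod(\rho)$ iff $\rho$ has no model. Since true arithmetic reduces to the MSO theory of linear orders~\cite{She75,GS82,She90}, the set of such $\rho$ is not recursively enumerable. So neither the algorithms nor the sentence $\tau$ can be computed from $\rho$. In particular, $\tau$ cannot always be omitted from Theorem~\ref{th:complete}.

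\paragraph{Quantifiers over relations.}
Let $S\subseteq\mathbb N$ be the halting set, and consider the flow $\sum_{n\in S}(\mathbb Q+(n+2))$. A second-order sentence with non-monadic quantifiers characterizes it: the sentence says that the domain carries a copy of standard arithmetic in which $<$ has a certain arithmetical definition. This flow has a maximal run of exactly $n+2$ consecutive points iff $n\in S$. Its first-order theory is thus undecidable, and Theorem~\ref{th:main} fails for full second-order logic.

\paragraph{Contact between the sub-systems.}
A higher-order relational language does not suffice by itself. Take the signature $\{\G,\Hp\}$, remove the terms $\ext A$, and add any order sentences true in $\omega$. The resulting system is sound for a proper elementary extension of $\omega$ with its power set, under arbitrary valuations. Make $p$ true exactly at the standard points. Then $\Hp(\Hp p\supset p)\supset\Hp p$ fails at every nonstandard point. So this formula, which is valid over $\omega$, is not derivable.

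\section{Conclusions}\label{sec:concl}

The scheme of~\cite{VV08}, a fixed base system plus a relational axiom, extends to every MSO property of linear time, provided that the axiom is suitably phrased. With finitely many first-order definable connectives, each of the resulting logics is in PSPACE.

The closest earlier results are those of Burgess and Gurevich~\cite{BG85} and of Rabinovich~\cite{Rab12}. The former prove decidability of the universal monadic theory for the real line and for the complete orders. The latter proves the PSPACE bound for all linear orders and many particular classes, with existential MSO connectives, following the results of~\cite{SC85,Rey10,DR10} for $\omega$, $\mathbb R$ and the ordinals. We know of no earlier proof, even of decidability, that covers every MSO-definable class without a restriction on cardinality. For $\G$ and $\Hp$, small model arguments go back to Ono and Nakamura~\cite{ON80}, and Litak and Wolter~\cite{LW05} prove coNP-completeness for all consistent finitely axiomatizable tense logics of linear time. Theorem~\ref{th:prior} makes no assumption about axiomatizability in the tense language.

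Several of our tools come from this literature. The condensation argument in Appendix~\ref{app:decomp} is that of L\"auchli and Leonard~\cite{LL66}, also used in~\cite{BG85}, and its limit step adapts Shelah's additive Ramsey theorem~\cite{She75}. Using tuples of types of bounded rank, and bounding the nesting of infinite operations, follows Rabinovich~\cite{Rab12}. The algebra of products over countable orders is developed in~\cite{CCP18,CS15}. Doets~\cite{Doe89} proves completeness for several particular second-order properties by turning nonstandard models into standard ones, and Gheerbrant and ten Cate~\cite{GtC12} apply that method to Henkin models. What we add is the reduction of an arbitrary compositional map to a finite table (Lemma~\ref{lem:blocks} and Theorem~\ref{th:decomp}), and a depth bound that holds although the operations in this table are many-valued.

We have not proved normalization for $\ntwo$, and we claim no subformula property for it. It also remains to be seen whether Theorem~\ref{th:main}(i) holds for MSO-definable classes of trees of arbitrary cardinality, as branching time would require.

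\appendix
\section{Proofs}

\subsection{Types and blocks}\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
(i) By back-and-forth, all $K$-shuffles are elementarily equivalent, so they have the same product. A sum of $K$-shuffles indexed by $2$, by $\omega$ or by its reverse is a $K$-shuffle. The projection of a $K$-shuffle to $\Phi_j$ is a shuffle of the projection of $K$.

(ii) The product of a word over $\Phi$ depends only on its $r$-type. So the hypotheses are first-order properties of $(z,Y)$, and passing to a countable elementary substructure preserves both them and the product. In the countable case, $Y$ contains a cofinal increasing $\omega$-sequence that starts at the first position. It cuts $z$ into $\omega$ intervals of product $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
(i) The projections of a $K$-shuffle are a $K_M$-shuffle and a $K_\Phi$-shuffle. This gives one inclusion.

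For the other, we use the classical fact that a dense flow without endpoints splits into two dense subsets (cf.~\cite{Hew43}). To see this, call an interval $(x,y)$ uniform if all its subintervals $(x',y')$ have the same cardinality. Every interval $(x,y)$ contains a uniform one, so a maximal disjoint family of uniform intervals has dense union. A uniform interval of cardinality $\kappa$ has $\kappa$ subintervals $(x',y')$. By recursion of length $\kappa$, choose two unused points in each of them, one for each subset. Assign the remaining points arbitrarily.

By iteration, the positions that carry $m$ in a $K_M$-shuffle can be split into dense subsets, one for each pair $(m,t)\in K$. Thus every $K_M$-shuffle is the projection of a $K$-shuffle, as required.

(ii) The projections to $M$ of the forward $((e,g),K)$-rays are exactly the forward $(e,K_M)$-rays. It remains to compute the product in $\Phi$. We show by induction on $\beta$ that $[\alpha,\beta)$ has product $g$ whenever $\alpha<\beta$ are each zero or a successor. Let $\beta=\gamma+1$. If $\gamma=\alpha$, there is nothing to prove. If $\gamma>\alpha$ is a successor, the product is $gg=g$. If $\gamma>\alpha$ is a limit, then $[\alpha,\gamma)$ has product $g^\omega$ by Lemma~\ref{lem:phi}(ii), so $[\alpha,\beta)$ has product $g^\omega t=g$ for some $t\in K_\Phi$. By Lemma~\ref{lem:phi}(ii) again, the whole ray has product $g^\omega$.

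Case (iii) is symmetric.
\end{proof}

\subsection{Decomposition}\label{app:decomp}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Zorn's lemma gives $\mathit{max}$, and (T1) is immediate. In (T4), the cells are intervals, and they are disjoint because $Y$ is densely ordered. So $I$ is their sum along $Y$, and $h(I)\in\Sh(N)$.

For (T2), choose an increasing sequence $(y_\alpha)_{\alpha<\kappa}$ in $Y$ that starts at $y_0$ and is cofinal in $I$. Here $\kappa$ is a limit ordinal. If $\alpha$ is zero or a successor, let $I_\alpha=[y_\alpha,y_{\alpha+1})$. Otherwise let
\[
I_\alpha=\{x<y_{\alpha+1} : y_\beta<x\text{ for all }\beta<\alpha\}.
\]
The $I_\alpha$ partition $I$. Those of the first form have value $e$, and those of the second form are tails. Their values thus form a forward $(e,N)$-ray with product $h(I)$. Condition (T3) is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decomp}]
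The pairs of words are closed under arbitrary products, by taking sums. So every element of $R$ is the pair of a word, and hence of a general word by Lemma~\ref{lem:standard}. It remains to show that the pair of a general word lies in $R$. Since $R$ is finite, it equals some $R_d$, and so it contains the product of every block over $R$.

All intervals below are admissible. Put $\pi(I)=(\hat h(I),\tp(I))$ and $\pi(x,y)=\pi([x,y))$. The map $\pi$ is definable, and by (T1) it is multiplicative on adjacent intervals. Call an interval \emph{tame} if $\pi(J)\in R$ for all its admissible subintervals $J$. Singletons are tame, and so is the union of two tame intervals that overlap or are adjacent. Write $x\sim y$ if the closed interval between $x$ and $y$ is tame. This is a definable equivalence relation whose classes are intervals. We show that each class is tame and that there is only one class.

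\medskip\noindent
\emph{Step 1: if a class $C$ has no last point, then $\pi(C_{\ge y})\in R$ for cofinally many $y\in C$.}

Say that $x,x'\in C$ \emph{merge} if $\pi(x,z)=\pi(x',z)$ for some $z\in C$ above both. The same equation then holds for all larger $z\in C$. Merging is an equivalence relation with at most $|M\times\Phi|$ classes, so one of its classes, say $X_0$, is cofinal in $C$. Fix $x_0\in X_0$, and choose $(e,g)$ such that
\[
X=\{z\in X_0 : z>x_0\text{ and }\pi(x_0,z)=(e,g)\}
\]
is cofinal in $C$. The set $X$ is definable. Each $x\in X$ merges with $x_0$, so $\pi(x,z)=(e,g)$ for all sufficiently large $z\in X$.

By $\mathit{max}$, there is a maximal admissible $Y\subseteq X$ such that $\pi(y,y')=(e,g)$ for all $y<y'$ in $Y$. We claim that $Y$ is cofinal in $C$. Suppose that some $b\in C$ lies above all of $Y$. For $y\in Y$ and $z>b$ we have $\pi(y,z)=\pi(y,b)\pi(b,z)$, and finitely many points of $Y$ represent all the values $\pi(y,b)$. So a sufficiently large $z\in X$ satisfies $\pi(y,z)=(e,g)$ for all $y\in Y$ at once. Then $Y\cup\{z\}$ contradicts maximality.

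Two points of $Y$ show that $(e,g)\in R$, and three points show that $gg=g$. Fix any $y_0\in Y$, let $I=C_{\ge y_0}$, and consider the tails determined by $I$ and $Y\cap I$. Let $K$ be the set of their $\pi$-values. Each tail lies between two points of $C$, so $K\subseteq R$. If $[y_0,y)$ consists of $J'$ followed by the tail $J$, as in (T2), then $\tp(J')=g^\omega$ by Lemma~\ref{lem:phi}(ii). Hence $g^\omega t=g$ for all $t\in K_\Phi$. The same lemma gives $\tp(I)=g^\omega$, and (T2) gives $\hat h(I)\in\Lim^+(e,K_M)$. By Lemma~\ref{lem:blocks}, $\pi(I)$ is the product of a block over $R$. So $\pi(I)\in R$.

\medskip\noindent
\emph{Step 2: each class $C$ is tame.}

Every subinterval of $C$ is a sum of at most three intervals: an initial segment of $C$ given by the mirror image of Step~1, an interval contained in some $[x,y]\subseteq C$, and a final segment of $C$ given by Step~1. Each of these has its $\pi$-value in $R$.

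\medskip\noindent
\emph{Step 3: there is only one class.}

Suppose not. Two adjacent classes would have a tame union, so the classes are densely ordered. Choose classes $C<C'$ for which the set $K$ of $\pi$-values of the classes strictly between them is minimal under inclusion. Then $K\subseteq R$ by Step~2, and every member of $K$ occurs between any two classes in this range.

Let $J$ be a subinterval of the union of the classes from $C$ to $C'$. Remove from $J$ its parts in the first and the last class that it meets, if these exist. The parts removed are tame. What is left, if nonempty, is an interval $I$ made of whole classes, with no first or last class. The $\pi$-values of these classes form a $K$-shuffle, so $\tp(I)=K_\Phi^\eta$.

Apply $\mathit{max}$ to $I$ and the relation $x\not\sim y$. This gives an admissible set $Y$ with exactly one point in each class within $I$. Since the classes are densely ordered, the cell of $y\in Y$ is its class. Hence $\hat h(I)\in\Sh(K_M)$ by (T4), and $\pi(I)\in R$ by Lemma~\ref{lem:blocks}.

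It follows that $\pi(J)\in R$. So the union of the classes from $C$ to $C'$ is tame, contradicting $C\ne C'$.
\end{proof}

\subsection{Depth}\label{app:depth}

We use Green's preorders on the monoid $\Phi$. Thus $s\le_{\mathcal R}t$, $s\le_{\mathcal L}t$ and $s\le_{\mathcal J}t$ mean $s\in t\Phi$, $s\in\Phi t$ and $s\in\Phi t\Phi$, respectively. The following hold in every finite aperiodic monoid~\cite{Pin86}.
\begin{enumerate}[(a)]
\item If $s$ and $t$ are $\mathcal J$-equivalent and $s\le_{\mathcal R}t$, they are $\mathcal R$-equivalent. The same holds for $\mathcal L$.
\item Elements that are both $\mathcal R$-equivalent and $\mathcal L$-equivalent are equal.
\item If $g$ and $g'$ are $\mathcal J$-equivalent idempotents, then $g=st$ and $g'=ts$ for some $s,t$.
\end{enumerate}
In the situation of (c) we have $g^\omega=s\,g'^\omega$ and $g'^\omega=t\,g^\omega$. With the mirror image, this gives:
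\begin{enumerate}[(a)]\setcounter{enumi}{3}
\item If $g,g'\in\Phi$ are $\mathcal J$-equivalent idempotents, then $g^\omega$ and $g'^\omega$ are $\mathcal L$-equivalent, and $g^{-\omega}$ and $g'^{-\omega}$ are $\mathcal R$-equivalent.
\end{enumerate}
Finally, $\le_{\mathcal J}$ is computed coordinatewise, so a chain of $\mathcal J$-classes of $\Phi$ has at most $\nu$ members.

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
The \emph{depth} of $c\in R$ is the least $i$ with $c\in R_i$. Let $R_i^1$ be $R_i$ with an identity adjoined. Call an element of depth $i\ge1$ \emph{critical} if it is the product of a block over $R_{i-1}$. When an element of depth $i\ge 1$ is written as a product of generators of $R_i$, some factor is critical of depth $i$.

Let $c$ be critical of depth $i\ge2$, and fix a block over $R_{i-1}$ with product $c$. This block has a letter of depth $i-1$, since otherwise $c\in R_{i-1}$. Choose a position with such a letter: the first one in a forward ray, the last one in a backward ray, and any one in a shuffle. The part of the block on either side of this position is a finite, possibly empty, sum of blocks and letters. In a forward ray, the part before the position has all its letters in $R_{i-2}$, and symmetrically for a backward ray. Factoring the chosen letter, we obtain
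\[
c=p\,c'q,\qquad c'\text{ critical of depth }i-1,\qquad p,q\in R_i^1 .
\]
Moreover, $p\in R_{i-1}^1$ for a forward ray, and $q\in R_{i-1}^1$ for a backward ray.

Suppose that some element has depth $n>(3|M|+1)\nu$. We then get critical elements $c_n,\dots,c_1$, where $c_i$ has depth $i$ and $c_i=p_ic_{i-1}q_i$ as above for $i\ge2$. Let $t_i$ be the $\Phi$-component of $c_i$. Since $t_1\ge_{\mathcal J}\dots\ge_{\mathcal J}t_n$, there are $a<b$ with $b-a=3|M|+1$ such that $t_a,\dots,t_b$ lie in one $\mathcal J$-class $D$. Among the indices $a<i\le b$, choose a set $E$ of $|M|+1$ indices whose blocks are of the same kind. In each case we find $|M|+1$ elements of distinct depths with the same $\Phi$-component, which is impossible.

\emph{Shuffles.} For $i\in E$, the element $t_i$ is an idempotent of $D$ with $t_i=t_i^\omega=t_i^{-\omega}$. By (d) and (b), these $t_i$ are all equal. So the $c_i$ with $i\in E$ are the required elements.

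\emph{Forward rays.} For $i\in E$, we have $t_i=g_i^\omega$, where $g_i$ is the idempotent of the ray. The $\Phi$-component $t$ of each letter of the ray satisfies $t=g_i$ or $g_i^\omega t=g_i$. Hence $t_i\le_{\mathcal J}g_i\le_{\mathcal J}t_{i-1}$, and so $g_i\in D$. By (d), the $t_i$ with $i\in E$ are all $\mathcal L$-equivalent. Now write
\[
c_i=(p_i\cdots p_{a+1})\,v_i,\qquad v_i=c_a\,q_{a+1}\cdots q_i\in R_i .
\]
The first factor lies in $R_{i-1}^1$, so $v_i$ has depth exactly $i$. Its $\Phi$-component $s_i$ satisfies $t_i\le_{\mathcal L}s_i\le_{\mathcal R}t_a$. Thus $s_i\in D$, and by (a) it is $\mathcal L$-equivalent to $t_i$ and $\mathcal R$-equivalent to $t_a$. By (b), the $s_i$ with $i\in E$ are all equal. So the $v_i$ are the required elements.

\emph{Backward rays.} This case is symmetric.
\end{proof}

\subsection{Soundness and completeness}\label{app:complete}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
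Let $h$ send a flow to its MSO theory up to the quantifier rank of $\rho$, so that $\Mod(\rho)=h^{-1}(F)$ for some $F\subseteq M$. For $m\in M$, let $\theta_m$ be an order sentence defining $h^{-1}(m)$, and let $\theta_m(I)$ be its relativization to $I$. Let $\tau$ be the conjunction of the following statements:
\begin{itemize}
\item every interval $I$ satisfies exactly one $\theta_m(I)$;
\item if $\rho$ holds, then the interval $I$ of all points satisfies $\theta_m(I)$ for some $m\in F$;
\item conditions (T1)--(T4), for all $e$ and $N$, with $\theta_m(I)$ in place of $\hat h(I)=m$.
\end{itemize}
Since the table of $h$ is finite, $\tau$ is a single order sentence. It is true in all flows by Lemma~\ref{lem:standard}.

\emph{Soundness.} The rules of $\nkl$ and the quantifier rules are sound as usual. The rules $\mathit{in}$, $\mathit{out}$, $\#I$ and $\#E$ restate truth conditions. The axioms $\mathit{comp}$ and $\mathit{max}$ hold in all models, and $\rho\wedge\tau$ holds on $\Mod(\rho)$.

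\emph{Completeness.} Suppose that $\Gamma,\Delta\nvdash\varphi$. By $\mathit{in}$ and $\mathit{out}$, we may replace each lwff $x:A$ among the premises and the conclusion by $x\in\ext A$. The same two rules, with the labeled rules and the rules that exchange $x:\bot$ and $\emptyset$, derive the universal closures of
\begin{gather*}
\neg(x\in\ext\bot),\qquad
x\in\ext{A\supset B}\leftrightarrow(x\in\ext A\sqsupset x\in\ext B),\\
x\in\ext{\#(A_1,\dots,A_k)}\leftrightarrow\varphi_\#(x,\ext{A_1},\dots,\ext{A_k}).
\end{gather*}
The relational rules form a classical calculus for first-order logic with a sort of points and a sort of sets, in which the terms $\ext A$ are constants. By G\"odel's completeness theorem, some two-sorted structure satisfies the displayed formulas, all the axioms, the premises and $\neg\varphi$. Its points form a flow $W$. The language has no equality between sets, so we may identify each element of the second sort with its extension. This gives a family $\Adm$ of subsets of $W$.

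Interpret each propositional variable $p$ by $\ext p$. The formulas $\varphi_\#$ are first-order, so by induction $\ext A$ is the ordinary truth set of $A$ in this model. Let $\mathcal P$ consist of the propositional variables and the set variables in $\Gamma$, $\Delta$ and $\varphi$, and let $u$ be the resulting word on $W$. By the hypotheses on $\Gamma$, $\Delta$ and $\varphi$, there is a first-order sentence $\psi$ over $\mathcal P$ saying that some assignment to the labels makes the premises true and $\varphi$ false. The word $u$ satisfies $\psi$.

Take $\ell=1$, $\mathcal P_1=\mathcal P$ and $r\ge 1$ at least the rank of $\psi$. For an interval $I\in\Adm$, let $\hat h(I)$ be the unique $m$ such that $\theta_m(I)$ holds when set quantifiers range over $\Adm$. Every relation that is definable in the sense of Definition~\ref{def:general} is then defined by an rwff with parameters. By $\mathit{comp}$, $\mathit{max}$ and $\rho\wedge\tau$, the triple $(u,\Adm,\hat h)$ is a general word with $\hat h(u)\in F$. By Theorem~\ref{th:decomp}, some word $u'$ has the same pair. The flow of $u'$ lies in $\Mod(\rho)$, and $u'$ satisfies $\psi$. Hence $\Gamma,\Delta\not\models_{\Mod(\rho)}\varphi$.
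\end{proof}

\subsection{Complexity}\label{app:complexity}

In both proofs we consider satisfiability. It is NP-hard over any nonempty class, because the language contains propositional logic.

\begin{proof}[Proof of Theorem~\ref{th:until}]
If the sizes are bounded, $\C$ has finitely many flows up to isomorphism, and a model can be guessed and checked in polynomial time.

Otherwise, the upper bound is Theorem~\ref{th:main}, and the lower bound is the usual encoding of computations (cf.~\cite{SC85,Rey10}). Fix a deterministic polynomial-space machine that always halts and decides a PSPACE-complete problem. For a given input, describe configurations by polynomially many variables $q$. There are Boolean formulas $\mathit{init}$, $\mathit{acc}$, $\mathit{rej}$ and $\mathit{step}_q$ of polynomial size that describe the initial, accepting and rejecting configurations and the next value of $q$. With a new variable $p$ as a marker, let $\mathsf N B$ abbreviate $(\neg p)\U(p\wedge B)$, and put
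\[
C\;=\;p\supset\Bigl(\mathit{acc}\vee\bigl(\neg\mathit{rej}\wedge\mathsf N\top\wedge\textstyle\bigwedge_q(\mathsf Nq\leftrightarrow\mathit{step}_q)\bigr)\Bigr).
\]
If $p\wedge\mathit{init}\wedge C\wedge\G C$ holds at a point, then the successive marked points from there follow the computation until it halts, and it cannot reject. Conversely, an accepting computation can be written on finitely many marked points of any sufficiently large flow, and $\C$ contains such a flow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prior}]
Let $\C=h^{-1}(F)$. By pairing $h$ with the $2$-type, we may assume that the value of a flow determines whether it is a singleton, whether it has a first point, and whether it has a last point.

Let $A$ have $n$ subformulas. A \emph{state} is a set of subformulas of $A$ that respects the truth tables of $\bot$ and $\supset$. A \emph{certificate} is a sequence $(m_j,s_j,S_j^+,S_j^-)_{1\le j\le k}$ with $k\le4n+3$, where $m_j\in M$, $s_j$ is a state, and $S_j^+$ and $S_j^-$ are sets of at most $n$ states. Writing $S_j=\{s_j\}\cup S_j^+\cup S_j^-$, we require:
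\begin{enumerate}[(1)]
\item $m_1\cdots m_k\in F$, and $A\in s_j$ for some $j$;
\item $S_j^+$ is empty if the flows of value $m_j$ have a last point;
\item for $s\in S_j$ and each subformula $\G B$, we have $\G B\in s$ iff $B$ belongs to all states in $S_j^+\cup S_{j+1}\cup\dots\cup S_k$;
\item if $\G B\in s\in S_j$ and $m_j\ne\iota$, then $B$ belongs to all states in $S_j$;
\end{enumerate}
and the mirror images of (2)--(4) for $S_j^-$ and $\Hp$. These conditions can be checked in polynomial time. We show that $A$ is satisfiable over $\C$ iff it has a certificate.

Given a certificate, choose flows $W_j$ of value $m_j$. Label $W_j$ by states of $S_j$ so that $s_j$ occurs, each state of $S_j^+$ occurs cofinally, and each state of $S_j^-$ occurs coinitially. This is possible by (2) and its mirror image. The sum of the $W_j$ lies in $\C$. Read the valuation off the states. By (3), (4) and their mirror images, an induction on subformulas shows that each state consists of the subformulas true at its point. So $A$ is satisfied.

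Conversely, let $A$ hold at a point $w$ of a model on a flow in $\C$. For a subformula $B$, let $X_B$ be the set of points where $B$ is false. Whenever $X_B$ is nonempty, cut the flow at the end of the initial segment generated by $X_B$ and at the start of the final segment generated by $X_B$. Add cuts that isolate $w$ and the greatest and least points of each $X_B$, when they exist. This yields intervals $W_1,\dots,W_k$ with $k\le4n+3$.

Let $m_j=h(W_j)$, and let $s_j$ be the state of some point of $W_j$. If $X_B$ is nonempty and has no greatest point, then the last $W_j$ that it meets has no last point, and $X_B$ is cofinal in it. Put into $S_j^+$ one state that omits $B$ and occurs cofinally in $W_j$. Define $S_j^-$ symmetrically. Then (1) and (2) hold.

Let $s\in S_j$ be the state of $x\in W_j$. If $\G B\in s$, then all the states listed in (3) occur after $x$, so they contain $B$. If $\G B\notin s$, then $X_B$ has a point after $x$. In that case, either its greatest point forms a later interval, or a state omitting $B$ was put into some $S_i^+$ with $i\ge j$. This proves (3). For (4), suppose that $\G B$ holds at $x$ and that $W_j$ meets $X_B$. Then $W_j$ lies in the initial segment generated by $X_B$, while no point of $X_B$ is after $x$. So $x$ is the greatest point of $X_B$, and $W_j=\{x\}$. The mirror conditions follow in the same way.
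\end{proof}

\end{document}
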